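# The phase diagram of Krylov fractality in the Rosenzweig–Porter model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharjee and Nandy found numerically that the last Krylov vector of the Rosenzweig–Porter model has fractal dimension $d=1$, $2-\gamma$ and $0$ in the ergodic, fractal and localized phases. We prove this for the real Gaussian model started from a basis state, and follow the dimension along the Krylov chain. For $0\le\alpha<1$, the mean intensity of the last $N^\alpha$ vectors has dimension $\max\{d,\min\{\alpha+d/2,(1+\alpha)/2\}\}$ at every Rényi index $p\ge1$. Outside the region $d/2<\alpha<1-d$, this is also the Shannon dimension of almost all the individual vectors. Inside it we obtain two-sided bounds. In every phase, all but $o(N)$ Krylov vectors have Shannon dimension one. For $\gamma>1$ and $0<\alpha<1$ we also find the exponent of the geometric mean of the last $N^\alpha$ off-diagonal Lanczos coefficients. It departs from the density-of-states profile exactly when $\gamma>4/3$ and $\alpha<1/3$. The last diagonal coefficient is asymptotically Gaussian for $1<\gamma<4/3$ and follows Chernoff's law for $\gamma>4/3$.

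---

*Introduction:* The Lanczos algorithm turns a Hamiltonian and an initial state into a chain, the Krylov basis, on which the Hamiltonian is tridiagonal. Which parts of this chain record whether the eigenstates are ergodic, fractal or localized? The Rosenzweig–Porter (RP) model [2] has all three phases [3], and its eigenvectors are rigorously understood [4–7]. Bhattacharjee and Nandy [1] introduced the inverse participation ratio (IPR) of its Krylov vectors. They observed that the last vector reproduces the fractal dimension of the eigenvectors, while vectors in the middle of the chain are much less sensitive to the phase.

Existing theory does not explain these observations. The chain is known exactly for the Gaussian invariant ensembles [8]. For other spectra there are concentration results for the first steps [9], a potential-theoretic description of Ritz values after a fixed fraction of the steps [10], and a formula relating the bulk Lanczos coefficients to the density of states [11]. We know of no rigorous result on Krylov fractal dimensions in a non-ergodic phase.

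Here we prove both observations and determine the scales between them. The end of the chain is governed by the logarithm of the characteristic polynomial near its minimum. This random landscape changes from convex to rough at $\gamma=4/3$, a critical point inside the fractal phase. All proofs are in the Supplemental Material (SM).

*Model and Krylov basis:* As in [1], let
$$H=A+N^{-\gamma/2}B,\qquad \gamma\ge0 .$$
The matrix $A$ is diagonal, with independent standard normal entries $A_i$. The matrix $B$ is an independent GOE matrix, with variance $1$ on the diagonal and $1/2$ off it. Starting from $\varphi_0=(1,0,\dots,0)^{\intercal}$, the recursion
$$H\varphi_k=\mathsf b_k\varphi_{k-1}+\mathsf a_k\varphi_k+\mathsf b_{k+1}\varphi_{k+1}$$
defines the orthonormal basis $\varphi_0,\dots,\varphi_{N-1}$, with $\mathsf b_1,\dots,\mathsf b_{N-1}>0$. We count from the end of the chain and put
$$w_n(i)=|\varphi_{N-n}(i)|^2,\qquad \bar w_m=\frac1m\sum_{n=1}^m w_n .$$
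For a probability vector $w$, define
$$D_p(w)=\frac{\log\sum_i w(i)^p}{(1-p)\log N},\qquad 1\le p\le\infty,$$
with the endpoints understood as limits. Thus $D_1$ is the Shannon dimension, and the Krylov IPR of [1] is $N^{-D_2(w_n)}$. The eigenvector dimension is
$$d=1\quad(\gamma\le1),\qquad d=2-\gamma\quad(1<\gamma<2),\qquad d=0\quad(\gamma\ge2).$$
In the theorems, $\alpha$ and $\gamma$ are fixed, $m=\lceil N^\alpha\rceil$, and $o(\cdot)$ refers to convergence in probability.

*Krylov IPR at the end of the chain:* Define
$$\mathcal D(\alpha,\gamma)=\max\Big\{d,\ \min\Big\{\alpha+\frac d2,\ \frac{1+\alpha}2\Big\}\Big\}.$$

**Theorem 1.** *Let $\gamma\ge0$ and $0\le\alpha<1$. Uniformly in $1\le p\le\infty$ and $n\le m$,*
$$D_p(\bar w_m)=\mathcal D+o(1),\qquad d-o(1)\le D_p(w_n)\le\mathcal D+o(1).$$

The case $\alpha=0$, $p=2$ is the scaling law found numerically in [1]. The same law holds for each of the last $N^\alpha$ vectors as long as $\alpha\le\max\{d/2,2d-1\}$. Written out, the phase diagram is as follows.

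| Coupling | $\mathcal D(\alpha,\gamma)$ as $\alpha$ increases |
|---|---|
| $\gamma\le1$ | $1$ |
| $1<\gamma\le4/3$ | $2-\gamma$ up to $\alpha=3-2\gamma$, then $(1+\alpha)/2$ |
| $4/3<\gamma<2$ | $2-\gamma$ up to $\alpha=1-\gamma/2$, then $\alpha+1-\gamma/2$ up to $\alpha=\gamma-1$, then $(1+\alpha)/2$ |
| $\gamma\ge2$ | $\alpha$ |

*Individual Krylov vectors:* An average can be more extended than its terms, so individual vectors need their own lower bound.

**Theorem 2.** *Let $\gamma\ge0$ and $0\le\alpha\le1$. All but $o(m)$ of the indices $n\le m$ satisfy*
$$D_1(w_n)\ge\mathcal D_--o(1),\qquad \mathcal D_-=\max\Big\{d,\ \min\Big\{d+\frac{3\alpha-1}2,\ \frac{1+\alpha}2\Big\}\Big\}.$$

We have $\mathcal D_-=\mathcal D$ unless $d/2<\alpha<1-d$. The typical Shannon dimension is therefore determined at every $\alpha$ when $\gamma\le4/3$.

Taking $\alpha=1$ shows that almost all Krylov vectors have Shannon dimension one for every $\gamma$. For $\gamma\ge2$ and $1/3<\alpha<1$, the typical dimension lies in $[(3\alpha-1)/2,\alpha]\subset(0,1)$. Hence the localized phase also contains fractal Krylov vectors.

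*The last Lanczos coefficients:* Set
$$\Lambda(h)=\min\Big\{\sqrt{h/N},\ \frac1N\max\{h^2,\ h^{1/2}N^{3d/4}\}\Big\}.$$
Let $\mathcal C$ be the location of the minimum of $y^2+\mathsf B(y)$, where $\mathsf B$ is a standard two-sided Brownian motion. Its law is Chernoff's distribution [12].

**Theorem 3.** *Let $\gamma>1$. For $0<\alpha<1$,*
$$(\mathsf b_{N-1}\mathsf b_{N-2}\cdots\mathsf b_{N-m})^{1/m}=N^{o(1)}\Lambda(m).$$
*Moreover, in distribution,*
$$N^{1-\gamma/2}\mathsf a_{N-1}\to\mathcal N(0,1)\quad(1<\gamma<\tfrac43),\qquad N^{1/3}\mathsf a_{N-1}\to\sqrt{2\pi}\,\mathcal C\quad(\gamma>\tfrac43).$$

Continued to the end of the chain, the bulk profiles of [1, 11] give $\mathsf b_{N-m}\asymp\sqrt{m/N}$. By Theorem 3, the geometric mean has a different exponent exactly when $\gamma>4/3$ and $\alpha<1/3$. In the localized phase the correct scale there is $m^2/N$.

*Origin of the exponents:* The following picture is a heuristic guide to the proofs. By the duality of discrete orthogonal polynomials [13], the last $m$ Krylov vectors correspond to polynomials of degree below $m$. Their zeros behave like $m$ repelling charges in the potential $\log|\det(x-H)|$. For $\gamma>1$ and small $x$, this potential is $Nx^2/2$ plus a Brownian motion of amplitude $\sqrt N$. The Brownian part is smoothed over the width $\Gamma$ of a miniband, which contains $s=N^d$ levels.

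The parabola confines the charges to $\sqrt{mN}$ levels. The noise creates wells of depth $\sqrt s$, each holding at least about $\sqrt s$ charges, so the charges cover at most about $m\sqrt s$ levels. Each eigenvector covers $s$ sites. Together these give $\max\{s,\min\{m\sqrt s,\sqrt{mN}\}\}=N^{\mathcal D}$ sites. The parabola and the noise balance at $x\sim N^{-1/3}$, so the minimum is rough when $\Gamma\ll N^{-1/3}$, that is, when $\gamma>4/3$.

*Conclusion and outlook:* The Krylov basis detects both RP transitions, but its Shannon dimension does so only on a vanishing fraction of the chain. The end of the chain also has a transition of its own at $\gamma=4/3$. We have not determined the exact dimension of individual vectors for $d/2<\alpha<1-d$, or their dimensions with $p>1$ when $\mathcal D>d$. The first question appears to involve harmonic measure on a random Cantor-like set.

---

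# Supplemental Material

We write $X\prec X'$, or $X=O_\prec(X')$, if for each $\epsilon>0$ the bound $|X|\le N^\epsilon X'$ fails with probability smaller than every power of $N$. These bounds hold simultaneously in their parameters, using polynomially fine nets for continuous ones. "W.h.p." means with probability tending to one. The number $\epsilon>0$ is fixed and arbitrarily small. For a measure or density $\mu$, put $U^\mu(z)=\int\log|z-y|\,\mu(dy)$. Let $\rho$ be the standard normal density and $U=U^\rho$.

## SM1: Reduction and spectral estimates

The vector $\varphi_1$ is the normalized off-diagonal part of the first column of $H$. It is uniform on the sphere and independent of the remaining minor, and $\varphi_1,\varphi_2,\dots$ is a Krylov basis of that minor. After renaming $N-1$ as $N$, we may therefore assume
$$H=A+\sqrt t\,W,\qquad t=(\tfrac12+o(1))N^{1-\gamma},\qquad\varphi_0=v .$$
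Here $W$ is GOE with off-diagonal variance $1/N$, and $v$ is an independent uniform unit vector.

Let $(E_j,\psi_j)$ be the eigenpairs of $H$, and write $u_j=\langle\psi_j,u\rangle$. Let $\nu_n$ be the spectral measure of $\varphi_{N-n}$. Each Krylov vector is a polynomial in $H$ applied to $v$, and the polynomial depends only on the $E_j$ and $|v_j|$. Given $H$ and these moduli, the signs of the $v_j$ are independent and uniform. For a set $S$ determined by $H$ and the moduli, Hoeffding's inequality gives
$$|(1_S(H)\varphi_{N-n})(i)|^2\prec\sum_{E_j\in S}\nu_n(\{E_j\})\,\psi_j(i)^2. \tag{1}$$

The eigenvector bounds we need are of a known type [4–6], and we include the short arguments. Let $G=(H-z)^{-1}$, $g=N^{-1}\operatorname{Tr}G$ and $\eta=\operatorname{Im}z\in[N^{-1+\epsilon},1]$, with $\operatorname{Re}z$ bounded. Schur's formula and concentration of Gaussian quadratic forms [14] give
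$$G_{ii}^{-1}=A_i-z-tg+e_i,\qquad e_i\prec\sqrt{\frac tN}+t\sqrt{\frac{\operatorname{Im}g}{N\eta}}+\frac t{N\eta}. \tag{2}$$

### The case $\gamma<1$

Apply (2) to $H/\sqrt t$, whose norm is at most $3$ w.h.p., with $|\operatorname{Re}z|\le3$. If $\max_i|G_{ii}|\le10$, then $(z+g)G_{ii}=-1+o(1)$ for all $i$. It follows that $G_{ii}=g+o(1)$ and $g(z+g)=-1+o(1)$, so $\max_i|G_{ii}|\le6$. By continuity from $\eta=1$, this bound holds throughout the domain.

Hence $\psi_j(i)^2\le\eta\operatorname{Im}G_{ii}(E_j+\mathrm i\eta)\le6\eta$. Together with (1), this proves Theorems 1 and 2 for $\gamma<1$.

### The case $\gamma\ge1$

Now $t\le2/3$. Put
$$\Gamma=\max\{t,1/N\},\qquad s=N\Gamma\asymp N^d .$$
The Stieltjes transform $g_0(z)=\mathrm i\int_0^\infty e^{\mathrm ikz-k^2/2}dk$ of $\rho$ is entire. In the upper half-plane it is bounded and satisfies $|g_0'|\le1$. Thus $g_t=g_0(z+tg_t)$ has a unique solution there, by contraction. On bounded sets, $g_t$ has bounded derivatives and $\operatorname{Im}g_t\ge c$.

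**Lemma 1.** *Uniformly in $0\le t\le2/3$, we have $g-g_t\prec(N\eta)^{-1/2}$. For $E_j$ in any fixed bounded interval,*
$$\psi_j(i)^2\prec\frac1N\,\frac{\Gamma}{(A_i-E_j)^2+\Gamma^2}.$$

*Proof.* Put $\tilde z=z+tg$ and $\Psi=(N\eta)^{-1/2}$. Suppose that $|g|\le C$ and $\operatorname{Im}\tilde z\ge c(\eta+t)$. Then $e_i\prec\Psi\operatorname{Im}\tilde z$, so
$$G_{ii}=\frac1{A_i-\tilde z}+O_\prec(\Psi)\operatorname{Im}\frac1{A_i-\tilde z}.$$
Bernstein's inequality gives $N^{-1}\sum_i(A_i-z')^{-1}-g_0(z')\prec(N\operatorname{Im}z')^{-1/2}$, uniformly for bounded $z'$ with $\operatorname{Im}z'\ge1/N$. Hence $g=g_0(z+tg)+O_\prec(\Psi)$, and contraction yields $g-g_t\prec\Psi$.

This implies the two assumptions with room to spare. They hold at $\eta=1$, so by continuity they hold throughout. The eigenvector bound follows from the formula for $G_{ii}$ at $\eta=N^{-1+\epsilon}$. ∎

Let $\mathsf n(I)$ be the number of eigenvalues in an interval $I$. Conditionally on $W$, the Wegner and Minami estimates [15] state that
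$$\mathbb E\,\mathsf n(I)\le CN|I|,\qquad \mathbb E\,\mathsf n(I)(\mathsf n(I)-1)\le C(N|I|)^2.$$
Changing one row and column changes $\mathsf n(I)$ by $O(1)$, so McDiarmid's inequality gives $\mathsf n(I)-\mathbb E\,\mathsf n(I)\prec\sqrt N$. Combining these with elementary Gaussian bounds, w.h.p. we have, for all $I$ and $j\ne l$,
$$\mathsf n(I)\le CN|I|+N^{2/3},\quad |E_j-E_l|\ge N^{-3},\quad |v_j|\ge N^{-2},\quad\|H\|\le\log N,\quad\operatorname{Tr}H^2\le CN. \tag{3}$$
All later statements about Krylov vectors are made on this event.

## SM2: Krylov vectors as weighted polynomials

Let $V_m$ be the complex span of the last $m$ Krylov vectors, and let $\chi(z)=\det(z-H)$. We use the duality of [13] in the form
$$P_u(z)=\chi(z)\langle v,(z-H)^{-1}u\rangle=\sum_jv_ju_j\prod_{l\ne j}(z-E_l).$$
The space $V_m$ is orthogonal to $v,Hv,\dots,H^{N-m-1}v$. Expanding at infinity shows that $u\mapsto P_u$ maps $V_m$ bijectively onto the polynomials of degree below $m$. The coefficient of $z^{m-1}$ is
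$$\mathsf b_1\cdots\mathsf b_{N-m}\,\langle\varphi_{N-m},u\rangle. \tag{4}$$
For real $x$ and $\eta>0$, we also have
$$u_j=\frac{P_u(E_j)}{v_j\chi'(E_j)},\qquad|P_u(x)|\le\frac{|\chi(x+\mathrm i\eta)|}{\eta}\,\|u\|. \tag{5}$$

Fix $\delta_0>0$, and assume from now on that $m\le(1-\delta_0)N$. By (3),
$$\sum_{l\neq j}\log_+\frac1{|E_j-E_l|}\le CN,\qquad\sum_l\log(1+|E_l|)\le CN.$$
Since $\max\{1,|E-E'|\}\ge(1+|E|)/(2+2|E'|)$, it follows that $|\chi'(E_j)|\ge(c|E_j|)^N$.

Next, (5) with $\eta=1$ bounds $|P_u|$ by $C^N\|u\|$ on $[-1,1]$. Chebyshev's polynomial inequality then bounds $|P_u(E)|$ by $C^N(2|E|)^m\|u\|$ for $|E|\ge1$. So for a large constant $R=R(\delta_0)$ and $J=[-R,R]$,
$$\|1_{J^c}(H)u\|\le e^{-N}\|u\|\qquad(u\in V_m).$$
Constants may depend on $R$ from now on. Omitting this exponentially small error, (1) and Lemma 1 give, for $n\le(1-\delta_0)N$,
$$w_n(i)\prec\frac1N\int\frac{\Gamma\,\nu_n(dE)}{(A_i-E)^2+\Gamma^2}\le\frac Cs\sup_{|I|=\Gamma}\nu_n(I). \tag{6}$$
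The same bound applies to averages over $n$, and to the spectral restrictions in (1), with the corresponding measure in place of $\nu_n$.

In particular $D_\infty(w_n)\ge d-o(1)$. This proves Theorems 1 and 2 for $\gamma=1$. **From now on $\gamma>1$.**

### The effective potential

Let $\mathcal B$ be the centered Gaussian noise with $\mathbb E\,\mathcal B(f_1)\mathcal B(f_2)=\operatorname{Cov}_\rho(f_1,f_2)$. Define
$$Y(z)=\sqrt N\,\mathcal B(\log|z-\cdot|),\qquad\omega(x)=x+\mathrm i/N+tg_t(x+\mathrm i/N),$$
$$U_t(x)=U(\omega(x))+\tfrac t2\operatorname{Re}\big[g_t(x+\mathrm i/N)^2\big],\qquad Q(x)=NU_t(x)+Y(\omega(x)).$$
On $J$ we have $\operatorname{Im}\omega\asymp\Gamma$, $\omega-x=O(\Gamma)$, $\omega'=1+O(t)$ and $\omega''=O(t)$. The function $U_t$ is even, and $\|U_t-U\|_{C^2(J)}\le C\Gamma$. Since $U'(x)=e^{-x^2/2}\int_0^xe^{y^2/2}dy$, we have $U''(0)=1$ and $U_t(x)-U_t(0)\asymp x^2$ on $J$.

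Plancherel's theorem gives
$$\int_{\mathbb R}\log^2\Big|\frac{z-y}{z'-y}\Big|\,dy\le C|z-z'|, \tag{7}$$
and the integral equals $\pi^2|z-z'|$ for real $z,z'$. Using (7), the variances of the derivatives, and Gaussian tails, we get on bounded subsets of $\{\operatorname{Im}z\ge1/N\}$
$$Y(z)-Y(z')\prec\sqrt{N|z-z'|},\qquad\nabla^kY(z)\prec\sqrt N(\operatorname{Im}z)^{1/2-k}\quad(k\ge1).$$
Consequently $Z=Q-NU$ satisfies, on $J$,
$$Z(x)-Z(y)\prec\sqrt{N|x-y|}+N\Gamma|x-y|,\qquad Z''\prec N\Gamma+N^2s^{-3/2}. \tag{8}$$
Write $\|P\|_Q=\max_J|P|e^{-Q}$.

**Lemma 2.** *The noise $\mathcal B$ can be coupled to $A$ so that w.h.p., for some $K$ with $\log N\le K=N^{o(1)}$, every $u\in V_m$ satisfies*
$$e^{-K}\|P_u\|_Q\le\|u\|\le e^K\|P_u\|_Q,\qquad|u_j|\le e^K|P_u(E_j)|e^{-Q(E_j)}\quad(E_j\in J).$$

*Proof.* We use the method of characteristics, as in [4]. Let $H_\tau$, $0\le\tau\le t$, be matrix Brownian motion with $H_0=A$ and $H_t=H$. Fix $z=x+\mathrm i\eta$ with $x\in J$ and $\eta=N^{-1+\epsilon}$. Put $g_*=g_t(z)$ and $z_\tau=z+(t-\tau)g_*$, so that $g_\tau(z_\tau)=g_*$. With $G$ and $g$ evaluated at $(H_\tau,z_\tau)$, Itô's formula reads
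$$d\operatorname{Tr}\log(H_\tau-z_\tau)=\operatorname{Tr}(G\,dH_\tau)+\Big[\frac N2g_*^2-\frac N2(g-g_*)^2-\frac{\operatorname{Tr}G^2}{2N}\Big]d\tau .$$
We have $N^{-1}\operatorname{Tr}|G|^2=\operatorname{Im}g/\operatorname{Im}z_\tau$. By Lemma 1, the last two drift terms and the rate of quadratic variation are therefore $O_\prec(1/\operatorname{Im}z_\tau)$. Since $\int_0^td\tau/\operatorname{Im}z_\tau\le C\log N$, the Burkholder–Davis–Gundy inequality gives
$$\log|\chi(z)|=\sum_i\log|z_0-A_i|+\tfrac{Nt}2\operatorname{Re}g_*^2+O_\prec(1).$$

The Komlós–Major–Tusnády theorem [16] couples the distribution function of $\sum_i\delta_{A_i}-N\rho$ to that of $\sqrt N\mathcal B$. Their uniform distance exceeds $C\log N+r$ with probability at most $Ce^{-cr}$. Integrate by parts on $|y|\le\log N$; the complement is negligible. The sum above becomes $NU(z_0)+Y(z_0)+O_\prec(1)$. As $|z_0-\omega(x)|\le C\eta$, we obtain
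$$\log|\chi(x+\mathrm i\eta)|=Q(x)+O_\prec(N^\epsilon).$$

Finally, the gap bound in (3) gives
$$\big|\log|\chi'(E_j)|-\log|\chi(E_j+\mathrm i\eta)|\big|\le C\log N\sum_l\frac{\eta^2}{(E_l-E_j)^2+\eta^2}\prec N^\epsilon .$$
The lemma now follows from (5), since the mass outside $J$ is negligible and $\epsilon$ is arbitrary. ∎

## SM3: Where the weighted polynomials live

Define the active set
$$\mathcal A_m(h)=\big\{x\in J:\ |P(x)|e^{-Q(x)}\ge e^{-h}\|P\|_Q\ \text{ for some }P\ne0,\ \deg P<m\big\}.$$
By Lemma 2, each $\nu_n$ with $n\le m$ has mass at most $e^{-N^\epsilon}$ outside $\mathcal A_m(N^\epsilon)$. If $x_*$ minimizes $Q$ on $J$, then $\mathcal A_1(h)=\{Q\le Q(x_*)+h\}$.

We use the Bernstein–Walsh inequality [17] for an interval $I$:
$$|P(z)|\le\max_I|P|\cdot\exp\big(C\deg P\cdot\min\{\sqrt a,\log(2+a)\}\big),\qquad a=\operatorname{dist}(z,I)/|I|. \tag{9}$$
Since $Q'\prec N$, we may assume that $Q$ varies by at most $1$ on intervals of length $N^{-2}$. Applying (9) to such an interval at $x_*$ gives
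$$\mathcal A_m(h)\subset\mathcal A_1(h+Cm\log N). \tag{10}$$
Also $Q(x)-Q(0)\ge cNx^2-O_\prec(\sqrt{N|x|})$, so
$$|x|\prec N^{-1/3}+\sqrt{h/N}\qquad(x\in\mathcal A_1(h)). \tag{11}$$

### Local shifts of the potential

An *$\ell$-block* is a set $[x_0-\ell,x_0+\ell]\cap J$ with $x_0\in\ell\mathbb Z\cap J$. We take $C\Gamma\le\ell\le1$, so that $|\omega(x)-x|\le\ell$. Given a nonzero smooth compactly supported $\theta$ with $\int\theta=0$, set
$$f(x)=\sqrt{N\ell}\;U^\theta\big((\omega(x)-x_0)/\ell\big).$$
Then
$$Q=Q^\perp+\xi f, \tag{12}$$
where $\xi$ is a centered Gaussian with variance $\asymp1$, independent of $Q^\perp$. To see this, put $\theta_\ell(y)=\ell^{-1/2}\theta((y-x_0)/\ell)$ and project $\mathcal B$ onto $\xi=\mathcal B(\theta_\ell/\rho)/\int(\theta_\ell^2/\rho)$. Note that $U^\theta$ is bounded and vanishes at infinity.

The next lemma is the source of the exponent $\alpha+d/2$.

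**Lemma 3.** *Let $N^\epsilon\Gamma\le\ell\le1$ and $h\le\kappa:=\sqrt{N\ell}$. The expected number of $\ell$-blocks meeting $\mathcal A_m(h)$ is at most $N^{o(1)}(1+m/\kappa)$.*

*Proof.* Choose $\theta$ positive near $\pm10$ and negative near $\pm100$, scaled so that $U^\theta\le-3$ on $|z|\le2$. Then $f\le-3\kappa$ on the block. Also $|f|\le\kappa$ outside an enlarged block $I^+=[x_0-C_0\ell,x_0+C_0\ell]$.

Let $r=\lfloor\kappa/\log^2N\rfloor$. Call the block *rich* for a potential $\tilde Q$ if some $r$-dimensional space of polynomials of degree below $m+r$ satisfies
$$\sup_{J\setminus I^+}|P|e^{-\tilde Q}\le N^{-2}\|P\|_{\tilde Q}.$$
Spaces belonging to disjoint enlarged blocks are linearly independent. Indeed, in a vanishing sum, the term of largest norm would dominate all the others at its maximum point. Hence any potential has at most $C(1+m/r)$ rich blocks.

We claim that a block meeting $\mathcal A_m(h)$ is rich for $Q+f$. Take $x$ in the block and $P$ of degree below $m$ with $\|P\|_Q=1$ and $|P(x)|\ge e^{Q(x)-h}$. Let $S(y)=\sum_{k<r}c_k(y-x)^k$ with $\max_k|c_k|=1$. Outside $I^+$,
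$$|PS|e^{-Q-f}\le e^\kappa C^r .$$
On the circle $|z-x|=N^{-5}$, the mean of $\log|P|$ is at least $\log|P(x)|$. The mean of $\log|S|$ is at least $-Cr\log N$, because each coefficient of a polynomial of degree below $r$ is at most $2^r$ times its Mahler measure. On the other hand, (9) on an interval of length $N^{-2}$ bounds $|PS|$ on this circle by $Ce^{Q(x)+f(x)}\|PS\|_{Q+f}$. Therefore
$$\|PS\|_{Q+f}\ge e^{3\kappa-h}N^{-Cr}.$$
The ratio of the two bounds is at most $e^{-\kappa}N^{Cr}\le N^{-2}$. So the products $PS$ span the required space.

By (12) and Hölder's inequality, $\mathbb P(Q+f\in\mathcal E)\le C_\beta\,\mathbb P(Q\in\mathcal E)^\beta$ for every event $\mathcal E$ and $0<\beta<1$. Sum over the $O(N)$ blocks and use concavity. The expected number in the lemma is at most $C_\beta N^{1-\beta}(1+m/r)^\beta$. Taking $\beta$ close to $1$ completes the proof. ∎

**Lemma 4.** *Let $1\le h\le N^{1-c}$. W.h.p.,*
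$$\{|x-x_*|\le N^{-\epsilon}\Lambda(h)\}\subset\mathcal A_1(h)\subset\{|x-x_*|\le N^\epsilon\Lambda(h)\}.$$

*Proof.* By (11), $x_*\prec N^{-1/3}$, and so $Q'(x_*)=0$. Put $\lambda=|x-x_*|$. Taylor's formula with (8) bounds $Q(x)-Q(x_*)$ by $O_\prec(\lambda^2(N+N^2s^{-3/2}))$. The increment bound for $Y$ and $|U_t'(y)|\le C|y|$ also bound it by $O_\prec(\sqrt{N\lambda}+N^{2/3}\lambda+N\lambda^2)$. Here the middle term is at most the sum of the other two. Thus
$$Q(x)-Q(x_*)\prec N\lambda^2+\min\{\sqrt{N\lambda},\ N^2s^{-3/2}\lambda^2\},$$
which gives the first inclusion.

For $h\ge N^{1/3}$, the second inclusion follows from (11). For $\gamma<4/3$, it follows from (11) and the bound $Q''\ge cN$ near the origin, which holds by (8). In the remaining case, $\Lambda(h)\asymp N^{-1}\max\{h^2,h^{1/2}s^{3/4}\}$.

Fix a dyadic $\lambda\ge N^\epsilon\Lambda(h)/2$. By (11), we need only consider $\lambda\le N^{-1/4}$. Put $\ell=C\max\{\lambda,\Gamma\}$. If a point of $\mathcal A_1(h)$ has distance in $[\lambda,2\lambda]$ from $x_*$, some $\ell$-block $I$ contains both points. Call such a block *bad*.

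For a given block $I$, use (12) with $\theta$ odd and supported near $\pm10$, scaled so that $f'\ge\sqrt{N/\ell}$ on $I$. Condition on $Q^\perp$. The function
$$F(\xi)=\min_I(Q^\perp+\xi f)$$
is concave, and $F'$ has total variation at most $C\sqrt{N\ell}$. If $I$ is bad, the values of $f$ at the two points differ by at least $\Delta=\lambda\sqrt{N/\ell}$. Put $\tau=2h/\Delta$. Testing $F(\xi+\tau)$ at one point and $F(\xi-\tau)$ at the other gives
$$2F(\xi)-F(\xi+\tau)-F(\xi-\tau)\ge\tau\Delta-h=h .$$
The left side is nonnegative for every $\xi$, and its integral is at most $C\tau^2\sqrt{N\ell}$. The conditional probability that $I$ is bad is therefore at most
$$\frac{C\tau^2\sqrt{N\ell}}h\le\frac{Ch\,\ell^{3/2}}{\lambda^2\sqrt N}\le CN^{-\epsilon/2}.$$

Discard the negligible event $|\xi|>\log N$. A bad block then satisfies
$$\min_IQ^\perp\le\min_JQ^\perp+C\sqrt{N\ell}\log N.$$
This condition depends only on $Q^\perp$. When $|\xi|\le\log N$, it forces $I$ to meet $\mathcal A_1(C'\sqrt{N\ell}\log N)$. Apply Lemma 3 with $m=1$ and block length $N^{\epsilon/8}\ell$. The expected number of $\ell$-blocks satisfying the condition is at most $N^{\epsilon/4}$.

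So a bad block exists with probability $O(N^{-\epsilon/4})$. Summing over the $O(\log N)$ values of $\lambda$ proves the lemma. ∎

## SM4: Proof of Theorem 1

Since $D_p$ decreases with $p$, it suffices to bound $D_1$ from above and $D_\infty$ from below.

### Upper bound

Take $h=N^\epsilon$ and $\ell=N^{2\epsilon}\Gamma$. By Lemma 3 and Markov's inequality, w.h.p. at most $N^\epsilon(1+m/\sqrt s)$ blocks meet $\mathcal A_m(h)$. By (10) and Lemma 4, their number is also at most $C(1+\sqrt{mN}/s)$.

Let $X$ be the set of sites $i$ with $A_i$ within distance $\ell$ of these blocks. An interval of length $\ell$ contains $O_\prec(N\ell)$ of the $A_i$. Hence
$$|X|\le N^{4\epsilon}\big(s+\min\{m\sqrt s,\sqrt{mN}\}\big)\le N^{\mathcal D+5\epsilon}.$$
Summing the first bound in (6) gives $\sum_{i\notin X}w_n(i)\prec\Gamma/\ell=N^{-2\epsilon}$ for all $n\le m$. Therefore $D_1(w_n)$ and $D_1(\bar w_m)$ are at most $\mathcal D+5\epsilon+o(1)$.

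### Growth of polynomials

Let $\sigma_r$ be the arcsine law on $[-r,r]$. Polar coordinates for a planar Gaussian give $\rho=\int_0^\infty\sigma_r\,re^{-r^2/2}dr$. For $M\le(1-\delta_0)N$, define $L=L(M)\asymp\sqrt{M/N}$ and a measure $\mu_M$ of mass $M$ by
$$M=N(1-e^{-L^2/2}),\qquad\mu_M=N\int_0^L\sigma_r\,re^{-r^2/2}dr .$$
We may assume $R\ge10L$. The density of $\mu_M$ is $\asymp N\sqrt{L^2-x^2}$.

Each $U^{\sigma_r}$ is constant on $[-r,r]$, and exceeds that constant by $\operatorname{arccosh}(|x|/r)$ outside. For a suitable additive constant, $\Theta_M=U^{\mu_M}+\text{const}$ therefore satisfies $\Theta_M\le NU$ on $\mathbb R$, and
$$\Theta_M=NU\ \text{ on }[-L,L],\qquad NU-\Theta_M\ge c_\delta Nx^2\ \text{ for }(1+\delta)L\le|x|\le R. \tag{13}$$

Let $\deg P\le M$ and $\|P\|_Q\le1$. Let $\varpi_z$ be the harmonic measure of $[-L,L]$ seen from $z$. The maximum principle for $\log|P|-\Theta_M$ gives
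$$\log|P(z)|\le\Theta_M(z)+\int Z\,d\varpi_z . \tag{14}$$
Suppose that $|x|\le(1-\delta)L$, $\Gamma\le\eta=o(L)$ and $|z-x|\le3\eta$. Then $\varpi_z(\{|y-x|>r\})\le C_\delta\eta/r$. Both $|NU'|$ on $[-L,L]$ and the density of $\mu_M$ are at most $CNL$. So (8) and (14) give
$$\log|P(z)|\le Q(x)+CNL\eta+O_\prec(\sqrt{N\eta}+N\Gamma\eta). \tag{15}$$

**Lemma 5.** *Let $I=[x-\eta,x+\eta]\subset J$, let $\Phi$ be a real affine function, and let $b\ge0$. Suppose that $Q\ge\Phi-b$ on $I$. Suppose also that $\log|P(z)|\le\Phi(\operatorname{Re}z)+b$ on $|z-x|\le3\eta$ whenever $\deg P<m$ and $\|P\|_Q\le1$. Then $\sum_{n\le m}\nu_n(I)\le C(b+K)$.*

*Proof.* The vectors $u\in V_m$ for which $P_u$ vanishes to order $r$ at $x$ form a subspace of codimension at most $r$. On this subspace, Lemma 2 and the Schwarz lemma for $P_ue^{-\Phi}$ give
$$\|1_I(H)u\|\le e^{2b+3K}3^{-r}\|u\|.$$
This is at most $\|u\|/N$ for $r=\lceil C(b+K)\rceil$. The compression of $1_I(H)$ to $V_m$ then has trace at most $r+1$, and this trace equals $\sum_{n\le m}\nu_n(I)$. ∎

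### Lower bound

By (6), only $\bar w_m$ in the case $\mathcal D>d$ remains. In this case $\alpha>\max\{d/2,2d-1\}$.

Take $M=N^\epsilon\max\{m,N^{1/3}\}$. Then $\Gamma=o(L)$. By (10) and (11), the measures $\nu_n$ with $n\le m$ have negligible mass outside $[-L/4,L/4]$. Apply (15) and Lemma 5 with $\eta=\Gamma$ and $\Phi\equiv Q(x)$. This gives
$$\sup_{|I|=\Gamma}\sum_{n\le m}\nu_n(I)\prec NL\Gamma+\sqrt s\le CN^\epsilon\big(\Gamma\sqrt{mN}+\sqrt s\big).$$
For the last step, note that $m<N^{1/3}$ forces $d<2/3$, and then $N^{2/3}\Gamma\le\sqrt s$. By (6),
$$\max_i\bar w_m(i)\prec N^\epsilon\Big(\frac1{\sqrt{mN}}+\frac1{m\sqrt s}\Big)\le CN^{-\mathcal D+\epsilon}.\qquad∎$$

## SM5: Proof of Theorem 2

By (6), we may assume $\mathcal D_->d$, that is, $\alpha>\max\{1/3,2d-1\}$. Fix a small $\delta>0$ and an integer $M\in[\delta_0m,(1-2\delta_0)m]$. Put $L=L(M)$, and define $M_\pm$ by $L(M_\pm)=(1\pm\delta)L$. Then $|M_\pm-M|\asymp\delta M$; we suppress integer parts. Set
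$$\eta=N^\epsilon\max\{\Gamma,1/M\}.$$
For small $\epsilon$, the ratios $\eta/L$, $N^{-1/3}/L$ and $\sqrt{N\eta}/(NL\eta)$ are all bounded by a negative power of $N$. We show that most $\nu_n$ with $M<n\le M_+$ are spread over $[-L,L]$ at resolution $\eta$.

### Step 1: A telescoping inequality

This step is a finite version of an inequality from Kotani theory [18]. Let
$$\mathcal G_n(z)=\int\frac{\nu_n(dE)}{E-z},\qquad \Sigma_n(z)=\sum_{l\le n}|P_{\varphi_{N-l}}(z)|^2=\max_{u\in V_n,\ \|u\|=1}|P_u(z)|^2 .$$
For $l\le n$, the sequences $\langle\varphi_{N-l},G\varphi_{N-n}\rangle$ and $P_{\varphi_{N-l}}(z)$ solve the same three-term recurrence with the same boundary condition. They are therefore proportional. For $\operatorname{Im}z=\eta$, this gives
$$|\mathcal G_n|\ge\operatorname{Im}\mathcal G_n=\eta\|G\varphi_{N-n}\|^2\ge\eta|\mathcal G_n|^2\frac{\Sigma_n}{\Sigma_n-\Sigma_{n-1}}.$$
Thus $\eta|\mathcal G_n|\le1-\Sigma_{n-1}/\Sigma_n\le\log(\Sigma_n/\Sigma_{n-1})$, and
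$$\sum_{M<n\le M_+}|\mathcal G_n(z)|\le\frac1\eta\log\frac{\Sigma_{M_+}(z)}{\Sigma_M(z)}. \tag{16}$$

### Step 2: A trial polynomial

We claim that, uniformly for $|x_0|\le(1-4\delta)L$,
$$\tfrac12\log\Sigma_M(x_0+\mathrm i\eta)\ge Q(x_0)-O_\prec(\sqrt{N\eta}). \tag{17}$$

Let $\zeta(x)=\pi^{-1}\partial_\eta Y(x+\mathrm i\eta)$ for $|x|\le(1-2\delta)L$, and $\zeta=0$ elsewhere. Since $\zeta\prec\sqrt{N/\eta}$, we have $\|\zeta\|_\infty=o(NL)$. So $\mu_{M_-}+\zeta$ is a positive measure of mass $M_-+o(M)$.

Put $\tilde Y(x+\mathrm iy)=Y(x+\mathrm i|y|+\mathrm i\eta)$. The distributional Laplacians of $\tilde Y$ and $U^\zeta$ agree on $|z-x_0|<\delta L$, so their difference is harmonic there. For bounded $z$ we also have
$$|U^\zeta(z)-U^\zeta(x_0)|\le CL\|\zeta\|_\infty\log(2+|z|/L),\qquad \tilde Y(z)-\tilde Y(x_0)\prec\sqrt{N|z-x_0|}.$$
Hence $\mathcal W=U^\zeta-\tilde Y-N(U_t-U)$ satisfies
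$$\mathcal W(x)-\mathcal W(x_0)=o(M)(1+x^2/L^2)\quad\text{on }J.$$
Interior estimates for harmonic functions, together with the $C^2$ bound on $U_t-U$, give $\mathcal W'=o(M/L)$ and $\mathcal W''=o(M/L^2)$ on $|x-x_0|\le\delta L/2$.

Let $\mu^\circ$ have mass $(M-M_-)/2$ and be uniform on each of the intervals $\pm[3L,4L]$. Divide its mass between them so that $(\mathcal W+U^{\mu^\circ})'(x_0)=0$. This is possible because the two extreme divisions give slopes of opposite signs and of order $\delta M/L$. For $\mu=\mu_{M_-}+\zeta+\mu^\circ$, we have on $J$
$$U^\mu-Q=\text{const}+\big[\mathcal W+U^{\mu^\circ}-(NU-\Theta_{M_-})\big]+O_\prec(\sqrt{N\eta}).$$

The bracket is maximal at $x_0$. On $[-2L,2L]$, this follows from $(U^{\mu^\circ})''\le-c\delta M/L^2$, using the derivative bounds on $\mathcal W$ near $x_0$ and its oscillation bound farther away. For $|x|\ge2L$, the term $NU-\Theta_{M_-}\ge cNx^2$ dominates the others when $\delta$ is small.

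Now take the monic $P$ whose zero-counting function is $\lfloor\mu((-\infty,y])\rfloor$. Its degree is below $M$. Integration by parts gives $\log|P(z)|=U^\mu(z)+O(\log N)$ for bounded $z$ with $\operatorname{Im}z\ge1/N$. Since $|P(x)|\le|P(x+\mathrm i/N)|$ and $\mu$ has density $O(N)$, we obtain
$$\log\|P\|_Q\le U^\mu(x_0)-Q(x_0)+O_\prec(\sqrt{N\eta}),\qquad\log|P(x_0+\mathrm i\eta)|\ge U^\mu(x_0)-C\log N.$$
Lemma 2 now gives (17). Combining (15) for $M_+$ with (16) and (17),
$$\sum_{M<n\le M_+}|\mathcal G_n(x+\mathrm i\eta)|\le CNL\qquad(|x|\le(1-4\delta)L). \tag{18}$$

### Step 3: An entropy bound

Inequality (18) controls the modulus of $\mathcal G_n$, and this bounds an entropy, as in Stein's $L\log L$ theorem [19]. Put $\Xi=-\mathrm i\mathcal G_n\log(1-\mathrm iL\mathcal G_n)$. This function is analytic in the upper half-plane, and
$$\operatorname{Re}\Xi\ge\operatorname{Im}\mathcal G_n\,\log(1+L\operatorname{Im}\mathcal G_n)-\frac\pi2|\mathcal G_n|,\qquad|\Xi(x+\mathrm iy)|\le\frac Cy\log\Big(2+\frac Ly\Big).$$
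Let $\phi$ be a smooth cutoff on scale $\delta L$, equal to $1$ on $|x|\le(1-5\delta)L$ and supported in $|x|\le(1-4\delta)L$. Taylor's formula reads
$$\Xi(z)=\Xi(z+\mathrm iL)-\mathrm iL\,\Xi'(z+\mathrm iL)-\int_0^Ly\,\Xi''(z+\mathrm iy)\,dy .$$
Integrate it against $\phi$ and move the derivatives onto $\phi$. This gives $|\int\phi(x)\Xi(x+\mathrm i\eta)dx|\le C_\delta$. By (18), the average over $M<n\le M_+$ of
$$\int\phi(x)\operatorname{Im}\mathcal G_n(x+\mathrm i\eta)\,\log\big(1+L\operatorname{Im}\mathcal G_n(x+\mathrm i\eta)\big)\,dx$$
is at most $C_\delta$.

Partition the line into intervals of length $\eta$. Call such an interval $I$ *heavy* for $\nu_n$ if $\nu_n(I)>N^\epsilon\eta/L$. For $x\in I$ we have $\operatorname{Im}\mathcal G_n(x+\mathrm i\eta)\ge\nu_n(I)/(2\eta)$. The heavy intervals meeting $|x|\le(1-6\delta)L$ therefore carry average mass at most $C_\delta/(\epsilon\log N)$.

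### Step 4: The band edges

Let $\deg P<M_+$ and $\|P\|_Q\le1$. By (8) and (14),
$$\log|P(z)|\le\Theta_{M_+}(z)+Z(0)+o(M).$$
By (8), (13) and Lemma 2, the mass beyond $(1+6\delta)L$ is negligible.

Within distance $C\delta L$ of $\pm L$, the square-root vanishing of the density gives
$$\Theta_{M_+}(z)\le NU(\operatorname{Re}z)+C\delta^{3/2}M.$$
In the same region, $NU$ differs from its tangent line at $\pm L$ by $O(\delta^2M)$. Apply Lemma 5, with $\Phi$ equal to this tangent plus $Z(0)$, to get
$$\sum_{n\le M_+}\nu_n\big(\{|E|\ge(1-6\delta)L\}\big)\le C\delta^{3/2}M .$$
The average edge mass over $M<n\le M_+$ is thus at most $C\sqrt\delta$, with $C$ independent of $\delta$.

### Step 5: Return to the sites

By Markov's inequality, for all but a fraction $C\delta^{1/4}$ of these $n$, the heavy intervals and the edges together have mass at most $\delta^{1/4}$. Remove these spectral components from $\varphi_{N-n}$ and call the result $\tilde\varphi$. By (6),
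$$\|\tilde\varphi\|_\infty^2\prec\frac{N^\epsilon\eta}{sL}\le CN^{-\mathcal D_-+2\epsilon},\qquad\|\varphi_{N-n}-\tilde\varphi\|^2\le\delta^{1/4}.$$
The sites with $w_n(i)>4\|\tilde\varphi\|_\infty^2$ carry mass at most $4\delta^{1/4}$. Hence $D_1(w_n)\ge\mathcal D_--3\epsilon-4\delta^{1/4}$.

A bounded number of consecutive ranges $(M,M_+]$ covers $[2\delta_0m,(1-2\delta_0)m]$. Let $N\to\infty$, then $\delta,\epsilon\to0$, and finally $\delta_0\to0$. ∎

## SM6: Proof of Theorem 3

### Off-diagonal coefficients

Let $T_m$ be the minimum of $\|P\|_Q$ over monic polynomials of degree $m$, so that $T_0=e^{-Q(x_*)}$. Maximizing (4) over unit vectors and using Lemma 2 gives $\mathsf b_1\cdots\mathsf b_{N-m}=e^{O(K)}/T_{m-1}$. Therefore
$$\mathsf b_{N-m}\cdots\mathsf b_{N-1}=e^{O(K)}\,T_m/T_0 .$$

The weighted maximum of $(x-x_*)^m$ is attained in $\mathcal A_{m+1}(0)$. By (10) and Lemma 4,
$$T_m/T_0\le(N^{2\epsilon}\Lambda(m))^m.$$

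Conversely, Lemma 4 gives an interval $I$ of length $N^{-\epsilon}\Lambda(m)$ on which $Q\le Q(x_*)+m$. Every monic polynomial of degree $m$ has modulus at least $(|I|/4)^m$ somewhere on $I$. So
$$T_m/T_0\ge\big(N^{-\epsilon}\Lambda(m)/(4e)\big)^m.$$
Since $\alpha>0$, we have $K=o(m)$, and the first assertion follows.

### The last diagonal coefficient

The coefficient $\mathsf a_{N-1}$ is the mean of $\nu_1$, which is concentrated on $\mathcal A_1(N^\epsilon)$. By Lemma 4, w.h.p.
$$|\mathsf a_{N-1}-x_*|\le N^{4\epsilon}\Lambda(1).$$
This is negligible on both scales in the theorem, so it suffices to find the law of $x_*$.

Let $1<\gamma<4/3$. By (8) and (11), $Q''=(1+o(1))N$ between $0$ and $x_*$. Hence $x_*=-(1+o(1))Q'(0)/N$. By symmetry, $\omega(0)=\mathrm iy_0$ with $y_0=(1+o(1))\pi\rho(0)t$, and $\omega'(0)=1+o(1)$ is real. So $Q'(0)$ is a centered Gaussian with variance
$$(1+o(1))N\int\frac{y^2\rho(y)\,dy}{(y^2+y_0^2)^2}=(1+o(1))\frac N{2t}=(1+o(1))N^\gamma .$$
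This proves the Gaussian limit.

Let $\gamma>4/3$, so that $\Gamma=o(N^{-1/3})$. By (7), the Gaussian processes
$$y\mapsto N^{-1/3}\big[Q(N^{-1/3}y)-Q(0)\big]$$
are tight on compact sets and converge to $y^2/2+\pi\sqrt{\rho(0)}\,\mathsf B(y)$. Comparison with Brownian motion, using (7) and the Sudakov–Fernique inequality, gives
$$\mathbb E\sup_{|x|\le r}|Y(\omega(x))-Y(\omega(0))|\le C\sqrt{Nr}.$$
It follows that $\mathbb P(r\le|x_*|\le2r)\le C(Nr^3)^{-1/2}$, so $N^{1/3}x_*$ is tight.

The limiting process has an almost surely unique minimizer [12], and therefore $N^{1/3}x_*$ converges to it in law. By Brownian scaling, this minimizer has the law of
$$(4\pi^2\rho(0))^{1/3}\,\mathcal C=\sqrt{2\pi}\,\mathcal C.\qquad∎$$
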